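# Quadratic Growth and the Structure of Solution Sets in Nonconvex Programming Problems with Multiple Solutions

Claude

*Autonomous unpublished manuscript*

Suppose that the maximum of finitely many $C^2$ functions, convex or not, grows quadratically away from a compact set $S$ of minimizers. We prove that $S$ is rectifiable and has positive and finite Hausdorff measure in an integer dimension $k$, which is determined by the Hessians of the Lagrangian on the critical cones. The volume of the neighborhoods of $S$ has the same leading term as for a smooth $k$-dimensional manifold, and $S$ is locally a $C^1$ manifold at the points of a dense open subset. Neither linear independence nor strict complementarity is assumed. The result follows from a theorem on systems $F(x)\in K$ that have an error bound with exponent $1/p$, where $F$ is $C^p$ and $K$ is closed and semialgebraic. Both the smoothness and the exponent are sharp. We deduce that the dimension of the solution set cannot drop under small $C^2$ perturbations that preserve the growth constant.

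**Keywords:** Quadratic growth, multiple solutions, Morse–Bott property, Hölder error bound, rectifiability, Hausdorff measure, stability.

## 1. Introduction

Perturbation theory for problems with non-isolated solutions usually rests on two hypotheses. One is quadratic growth of the cost away from the solution set. The other is some regularity of that set, for instance that it is a manifold or is convex [5, 6, 7, 20].

For a single $C^2$ function the first hypothesis implies the second. The minimizers then form a $C^1$ manifold whose tangent space is the kernel of the Hessian (Rebjock and Boumal [19]; see also Feehan [12]). This is the Morse–Bott property. For convex programs, Bonnans and Ioffe [5, Proposition 2.4] observed that quadratic growth also restricts the geometry of the solution set. The purpose of this paper is to find out what it implies about that set in a general nonconvex program.

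Following [5], we begin with the function
$$f(x):=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbb R^n,$$
where the $f_i$ are $C^2$. Let $S$ be a nonempty compact set on which $f$ has a constant value $c$. The *quadratic growth condition* is
$$\exists\beta>0:\quad f(x)\ge c+\beta\operatorname{dist}(x,S)^2\quad\text{for all $x$ in an open set } U\supset S.\tag{QGC}$$

One cannot expect $S$ to be a manifold, or even to have a finite stratification with connected strata. With $C^\infty$ data it may have infinitely many components near a point, and its singular points may form a set of positive measure. Nevertheless, the metric part of the Morse–Bott property survives. We show (Theorem 2.3) that $S$ is rectifiable, that its dimension is an integer $k$ given by second order data, and that
$$0<\mathcal H^k(S)<\infty,\qquad \operatorname{vol}\{x:\operatorname{dist}(x,S)\le\sigma\}\sim\omega_{n-k}\,\mathcal H^k(S)\,\sigma^{n-k}\quad(\sigma\downarrow0).$$
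Here $\mathcal H^k$ is Hausdorff measure and $\omega_j$ is the volume of the unit ball of $\mathbb R^j$. The main result (Theorem 2.2) is a local form of this statement for Hölder error bounds of any integer order. It also covers semidefinite and complementarity constraints.

The closest earlier results outside optimization concern equations. Thom [22] proved that smooth points are dense in the zero set of a $C^\infty$ system satisfying a Łojasiewicz inequality. Yomdin [23] and Bär [3] bounded the $(n-1)$-dimensional measure of zero sets of functions with finite order of vanishing. The graphs of roots of monic polynomials with smooth coefficients have finite length, by Ghisi and Gobbino [13] for radicals and by Parusiński and Rainer [18] in general. We know of no earlier theorem that derives from a Hölder error bound the finiteness of the measure in the dimension of the set itself, even for $C^\infty$ equations.

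Several ideas in the proof come from geometric measure theory. Approximation by algebraic sets at all scales is used in [1, 2] to bound dimensions. Counting the scales at which a set changes shape is the method of [9, 17], and the regularization of stopping radii is borrowed from [10]. We also use an argument of A. P. Morse [16].

The main theorem is stated in section 2 and proved in section 5. Section 3 contains applications to problems with a parameter. In section 4 we prove the central estimate, a bound on covering numbers with the exact exponent. Section 6 deals with constrained optimization.

## 2. Structure of the solution set

We write $B(x,r)$ for the closed ball, $S^\sigma$ for the closed $\sigma$-neighborhood of $S$, and $T_S(x)$ for the contingent cone. A point of $S$ is *regular of dimension* $j$ if near this point $S$ is a $j$-dimensional $C^1$ submanifold.

For the function $f$ and $x\in S$, let $I(x):=\{i:f_i(x)=c\}$ and $\mathcal L(x,\lambda):=\sum_i\lambda_if_i(x)$. The critical cone, the set of multipliers and the second order form are
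$$C(x):=\{d:\nabla f_i(x)\cdot d\le0,\ i\in I(x)\},$$
$$\Lambda(x):=\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \lambda_i=0\text{ for }i\notin I(x),\ \nabla_x\mathcal L(x,\lambda)=0\Big\},$$
$$\varphi_x(d):=\max_{\lambda\in\Lambda(x)}\nabla^2_x\mathcal L(x,\lambda)(d,d).$$

The following fact is essentially the necessary condition for growth in [5, 6]. We include its short proof.

**Proposition 2.1.** *If* (QGC) *holds, then $T_S(x)=\{d\in C(x):\varphi_x(d)=0\}$ for all $x\in S$.*

**Proof.** As $x$ is a local minimizer, $\Lambda(x)\neq\emptyset$. Let $d\in C(x)$. Every multiplier is supported on $I':=\{i\in I(x):\nabla f_i(x)\cdot d=0\}$. By linear programming duality there is a $w$ with
$$\max_{i\in I'}\big(\nabla f_i(x)\cdot w+\nabla^2f_i(x)(d,d)\big)=\varphi_x(d).$$
Hence $f(x+td+t^2w/2)=c+t^2\varphi_x(d)/2+o(t^2)$ as $t\downarrow0$. By (QGC), $\varphi_x(d)\ge0$, and $\varphi_x(d)=0$ implies $d\in T_S(x)$.

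Conversely, let $d\in T_S(x)$. On $S$ we have $f_i\le c$ and $\mathcal L(\cdot,\lambda)\le c$. Expanding these inequalities at $x$ gives $d\in C(x)$ and $\varphi_x(d)\le0$. □

We now describe the general setting. Let $p\ge1$ be an integer, $U\subset\mathbb R^n$ an open set, $F:U\to\mathbb R^m$ a $C^p$ map and $K\subset\mathbb R^m$ a closed semialgebraic set. Let $S\subset\mathbb R^n$ be a closed set meeting $U$, and assume that for some $\beta>0$
$$F(S\cap U)\subset K,\qquad \beta\operatorname{dist}(x,S)^p\le\operatorname{dist}(F(x),K)\quad\forall x\in U.\tag{EB}$$
A ball is *$\delta$-admissible* if it lies in $U$ and $\|D^pF(x)-D^pF(y)\|\le\delta\beta$ for any two of its points. Every sufficiently small ball meeting a given compact subset of $U$ is $\delta$-admissible.

**Theorem 2.2.** *Let $F$ be $C^p$, let $K$ be closed and semialgebraic, and assume* (EB).

(i) *For $x\in S\cap U$, the sets $(S-x)/r$ converge to $T_S(x)$ as $r\downarrow0$, and this cone is semialgebraic. Set*
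$$k:=\max_{x\in S\cap U}\dim T_S(x).$$

(ii) *Every $x\in S\cap U$ is a limit of regular points of dimension at least $\dim T_S(x)$. The set $S\cap U$ is covered by countably many $C^1$ submanifolds of dimension at most $k$.*

(iii) *There are $\delta_0>0$ and $\Gamma$, depending only on $n$, $p$ and $K$, with the following property. If $B(a,13R)$ is $\delta_0$-admissible and $0<\sigma\le R$, then $S\cap B(a,R)$ can be covered by at most $\Gamma(R/\sigma)^k$ balls of radius $\sigma$.*

(iv) *The measure $\mathcal H^k|_S$ is nonzero and locally finite in $U$. For $\mathcal H^k$-almost every $x\in S\cap U$, the cone $T_S(x)$ is a $k$-dimensional subspace. For every continuous $\psi$ with compact support in $U$,*
$$\lim_{\sigma\downarrow0}\frac1{\omega_{n-k}\sigma^{n-k}}\int_{S^\sigma}\psi\,dx=\int_S\psi\,d\mathcal H^k .$$

For the problem of the introduction this gives the following result.

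**Theorem 2.3.** *Let the $f_i$ be $C^2$ and let* (QGC) *hold for the nonempty compact set $S$. Set*
$$k:=\max_{x\in S}\ \dim\{d\in C(x):\varphi_x(d)=0\}.$$

(i) *The regular points form a dense open subset of $S$, and their largest dimension is $k$. In particular, either $S$ is finite or it contains a $C^1$ arc.*

(ii) *$S$ is countably $k$-rectifiable, $0<\mathcal H^k(S)<\infty$, and $\operatorname{vol}(S^\sigma)\sim\omega_{n-k}\mathcal H^k(S)\sigma^{n-k}$.*

(iii) *For $\mathcal H^k$-almost every $x\in S$, the cone $\{d\in C(x):\varphi_x(d)=0\}$ is a $k$-dimensional subspace.*

(iv) *For small $\alpha>0$, the least number of balls of radius $\sqrt\alpha$ covering $\{x\in U:f(x)\le c+\alpha\}$ lies between two positive multiples of $\alpha^{-k/2}$.*

**Proof.** Take $F=(f_i-c)_i$, $K=\mathbb R^m_-$ and $p=2$. Then $\operatorname{dist}(F(x),K)\ge f(x)-c$, so (EB) holds. Assertions (i)–(iii) follow from Theorem 2.2 and Proposition 2.1. The set in (iv) contains a piece of a $k$-dimensional manifold and is contained in $S^{\sqrt{\alpha/\beta}}$. The first fact gives the lower bound, and the second, with Theorem 2.2(iii), gives the upper bound. □

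The first example below shows that the hypotheses are sharp. The other two, stated in the local setting of (EB), show the limits of the conclusion.

**Example 2.4.** Let $S$ be any nonempty closed set and let $\Delta$ be the regularized distance to $S$ [21, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,S)$, smooth off $S$, and satisfies $\|D^j\Delta\|\le \mathrm{const}\cdot\Delta^{1-j}$. Thus $\Delta^p$ is $C^{p-1,1}$ and has growth of order $p$. For every $\alpha>0$, the function $\Delta^{p+\alpha}$ is $C^p$ and has growth of order $p+\alpha$. In particular, if Theorem 2.3 allowed $C^{1,1}$ data, or growth of order $2+\alpha$, every compact set could occur.

**Example 2.5.** Let $g\ge0$ be a $C^\infty$ function vanishing exactly on a Cantor set of positive length, and let $f(t,y)=|y(y-g(t))|$. Then $S$ is the union of the graphs $y=0$ and $y=g(t)$, and $f\ge\operatorname{dist}(\cdot,S)^2$. Here $k=1$, and no point $(t,0)$ with $g(t)=0$ is regular. So the singular set has positive $\mathcal H^k$ measure.

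**Example 2.6.** Let $e(t)=\exp(-1/t^2)$ and $a(t)=e(t)\sin(1/t)$, both extended by $0$ at $t=0$. Set
$$f(t,y)=\max\{0,\ -y,\ y(e(t)-y),\ a(t)-y^2\}.$$
The zero set of $f$ is
$$S=\{y=0,\ a(t)\le0\}\cup\{y\ge\max(e(t),\sqrt{a(t)^+})\}.$$
It has infinitely many components accumulating at the origin. We check that $f\ge\operatorname{dist}(\cdot,S)^2/6$ for $|t|<1/4$, $|y|<1$.

If $y\ge e/2$, then $e-y\le\sqrt f$ and $\sqrt{a^+}-y\le\sqrt f$, so the distance is at most $\sqrt f$.

If $y<e/2$, then $y^2\le f$ and hence $a\le2f$. It suffices to show that $\operatorname{dist}((t,0),S)\le\sqrt a$ when $a=a(t)>0$. Let $s$ be the distance from $t$ to $\{a\le0\}$. From $|\sin u|\ge\frac2\pi\operatorname{dist}(u,\pi\mathbb Z)$ we get $a\ge es$. So either $s\le\sqrt a$, or $e\le\sqrt a$ and $(t,\sqrt a)\in S$.

## 3. Parametric problems

Consider the problems
$$\min_{x\in U}\ f(x,\theta):=\max_i f_i(x,\theta),\qquad\theta\ge0.\tag{$P_\theta$}$$
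Assume that $f_i(\cdot,\theta)$ is $C^2$ and tends to $f_i(\cdot,0)$ as $\theta\downarrow0$, uniformly on $U$ together with its first two derivatives. Let $v(\theta)$ be the optimal value. Assume that the solution sets $S(\theta)$ are nonempty and lie in a fixed compact subset of $U$. The *uniform quadratic growth condition* is
$$\exists\beta>0:\quad f(x,\theta)\ge v(\theta)+\beta\operatorname{dist}(x,S(\theta))^2\quad\forall x\in U,\ \forall\theta.\tag{UQG}$$
Let $k(\theta)$ be the dimension of $S(\theta)$ given by Theorem 2.3.

**Theorem 3.1.** *Under these assumptions and* (UQG), *for all small $\theta$ we have $k(\theta)\ge k(0)$, and $\mathcal H^{k(\theta)}(S(\theta))$ is bounded independently of $\theta$. In particular, for small $\theta$ those sets $S(\theta)$ that are finite have a bounded number of points.*

**Proof.** We use Proposition 4.4 below and its terminology. Small balls that are $\delta_0/2$-admissible for $\theta=0$ are $\delta_0$-admissible for all small $\theta$. Theorem 2.2(iii) therefore gives the bound on the measure.

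Let $k(0)\ge1$. Choose a small disc of radius $r$, tangent to $S(0)$ at a regular point $y$ of dimension $k(0)$. We may assume that $S(0)$ $\varepsilon/2$-fills it and that $B(y,10r)$ is $\delta_0/2$-admissible. For $x\in S(0)$, (UQG) gives
$$\beta\operatorname{dist}(x,S(\theta))^2\le2\sup_U|f(\cdot,\theta)-f(\cdot,0)|.$$
Hence $S(\theta)$ $\varepsilon$-fills the disc for small $\theta$. By Proposition 4.4 it has a blow-up of dimension at least $k(0)$. By Step 1 of section 5, this means that $k(\theta)\ge k(0)$. □

The inequality can be strict, as $\max(0,\|x\|^2-\theta)$ shows.

Theorem 2.2 can also be applied to the graph of a solution map. A Hölder error bound directly gives only Hölder continuity of the solutions. With enough smoothness, it also gives finite length.

**Theorem 3.2.** *Let $\Theta\subset\mathbb R^l$ be open, $F:\Theta\times\mathbb R^n\to\mathbb R^m$ be $C^p$, and $K$ be closed and semialgebraic. Assume that each set $S(\theta):=\{x:F(\theta,x)\in K\}$ is finite and nonempty, and that for some $\beta>0$*
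$$\beta\operatorname{dist}(x,S(\theta))^p\le\operatorname{dist}(F(\theta,x),K)\quad\forall\theta,\ \forall x.$$
*Then the graph of $S(\cdot)$ has locally finite $\mathcal H^l$ measure in $\Theta\times\mathbb R^n$. If $l=1$, every continuous selection has bounded variation on compact intervals.*

**Proof.** The closure of the graph satisfies (EB) on $\Theta\times\mathbb R^n$. If $k>l$, the graph contains a $C^1$ manifold of dimension greater than $l$. Its projection to $\Theta$ has constant rank on some open subset, so some $S(\theta)$ contains an arc. Hence $k\le l$, and Theorem 2.2(iii) applies. Finally, the length of a simple arc equals its $\mathcal H^1$ measure. □

A monic complex polynomial $P_\theta$ of degree $p$ satisfies $|P_\theta(z)|\ge\operatorname{dist}(z,P_\theta^{-1}(0))^p$. So Theorem 3.2 contains the fact that continuous roots have bounded variation when the coefficients are $C^p$. For that particular equation, the stronger conclusion of Sobolev regularity is proved in [18].

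## 4. Studying the blow-ups

In this section and the next, the assumptions of Theorem 2.2 are in force.

Let $\mathcal K$ be the space of closed sets $Y\subset\mathbb R^n$ containing $0$, with locally uniform convergence of the functions $d_Y:=\operatorname{dist}(\cdot,Y)$. This is Painlevé–Kuratowski convergence, and $\mathcal K$ is compact and metrizable. For $x\in S$ put $S_{x,r}:=(S-x)/r$. A *blow-up* at $x\in S\cap U$ is a limit of sets $S_{x_i,r_i}$ with $x_i\in S$, $x_i\to x$ and $r_i\to0$. Note that the base point may move.

Let $\mathcal F$ be the closure in $\mathcal K$ of the family of all sets
$$\{z:\operatorname{dist}(P(z),K)\le t\},$$
where $t\ge0$ and $P$ is a polynomial map of degree at most $p$ with $P(0)\in K$. The compact family $\mathcal F$ depends only on $n$, $p$ and $K$. Besides the elementary theory of semialgebraic sets [4], we use three facts.

**(S1)** The Hausdorff limits of the members of a uniformly bounded semialgebraic family of compact sets again form a semialgebraic family [8, 14]. Adding the point at infinity to each set and using stereographic projection, we see that $\mathcal F$ is a semialgebraic family.

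**(S2)** For a semialgebraic family of subsets of $B(0,2)$ there is a constant $\Gamma_0$ such that every member of dimension at most $j$ can be covered by $\Gamma_0\alpha^{-j}$ balls of radius $\alpha$, for all $\alpha\le1$ [24, Chapter 5].

**(S3)** If $h(\xi,r)$ is a bounded semialgebraic function, the total variation of $h(\xi,\cdot)$ on $(0,\infty)$ is bounded independently of $\xi$. This follows from the uniform bound on the number of intervals of monotonicity [11, Chapter 3].

Let $P_x$ be the Taylor polynomial of degree $p$ of $F(x+\cdot)$ at $0$.

**Lemma 4.1.** *Let $x\in S$ and let $B(x,2Lr)$ be $\delta$-admissible. Then*
$$Z_{x,r}:=\{z:\operatorname{dist}(P_x(rz),K)\le\delta\beta(2Lr)^p\}$$
*belongs to $\mathcal F$, and $|d_{S_{x,r}}-d_{Z_{x,r}}|\le2L(2\delta)^{1/p}$ on $B(0,L)$.*

**Proof.** For $\|z\|\le2L$, Taylor's formula gives $\|F(x+rz)-P_x(rz)\|\le\delta\beta(2Lr)^p$. If such a $z$ lies in $S_{x,r}$, it therefore lies in $Z_{x,r}$. If it lies in $Z_{x,r}$, then (EB) gives $d_{S_{x,r}}(z)^p\le2\delta(2L)^p$. Both sets contain $0$, so their nearest points to a point of $B(0,L)$ lie in $B(0,2L)$. □

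At small scales we may take $L$ arbitrarily large and $\delta$ arbitrarily small. Hence *every blow-up belongs to $\mathcal F$*.

For fixed $x$ and $z$, the bounded semialgebraic function $r\mapsto d_{Z_{x,r}}(z)$ has a limit at $0$. Letting $\delta\to0$, we see that $d_{S_{x,r}}(z)$ has one too. Thus $S_{x,r}\to T_S(x)$, and $T_S(x)$ is a blow-up. This proves Theorem 2.2(i).

From now on, $k$ denotes *the largest dimension of a blow-up at a point of $S\cap U$*. In section 5 we show that it is the integer of Theorem 2.2.

A *$j$-disc* is a closed ball in a $j$-dimensional affine subspace, $j\ge1$. A set $Y$ *$\alpha$-fills* a disc of radius $\rho$ if $d_Y\le\alpha\rho$ on the disc. We use two simple observations.

- A set containing a $j$-dimensional $C^1$ manifold $\alpha$-fills all sufficiently small tangent discs centered at a given point of the manifold. Every semialgebraic set of dimension at least $j$ contains such a manifold.
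- If $Y\in\mathcal K$ $\alpha$-fills a disc, then all sets near $Y$ $2\alpha$-fill it.

**Lemma 4.2.** *There are $\varepsilon,\rho_0\in(0,1/4]$, depending only on $\mathcal F$, with the following property. If $Z\in\mathcal F$ $2\varepsilon$-fills a $j$-disc of radius $1$ centered in $B(0,1/4)$, then $\dim Z\ge j$, and $Z$ $\varepsilon/2$-fills a $j$-disc centered in $B(0,2)$ with radius in $[\rho_0,1/4]$.*

**Proof.** The given disc lies within $2\varepsilon$ of $Z\cap B(0,2)$. If this set had dimension less than $j$, then by (S1) and (S2) the disc would be covered by $\Gamma_0\varepsilon^{1-j}$ balls of radius $3\varepsilon$. At least $(3\varepsilon)^{-j}$ such balls are needed. We fix $\varepsilon$ so small that this is a contradiction for every $j\le n$.

Hence $Z$ $\varepsilon/4$-fills some $j$-disc centered in $B(0,2)$ with radius at most $1/4$, and all nearby sets $\varepsilon/2$-fill it. The sets $Z$ satisfying the hypothesis form a compact family, so finitely many discs suffice. □

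**Lemma 4.3.** *Let $k<n$. After decreasing $\rho_0$, there are $\eta\in(0,1/2]$, finitely many subspaces $V$ of dimension $n-k$, and finitely many points $z\in B(0,1)$ such that every $Z\in\mathcal F$ has one of the following properties:*

(a) *$Z$ $\varepsilon/2$-fills a $(k+1)$-disc centered in $B(0,1)$ with radius in $[\rho_0,1/4]$;*

(b) *$d_Z\ge4\eta$ on the unit sphere of one of the subspaces $V$;*

(c) *$|s^{-1}d_Z(sz)-d_Z(z)|\ge2\eta$ for one of the points $z$ and some $s\in[\rho_0,1)$.*

*These data depend only on $\mathcal F$ and $k$.*

**Proof.** By compactness, it suffices to find for each $Z$ one property that holds, with some constants, on a neighborhood of $Z$.

If $d_Z(sz)\ne s\,d_Z(z)$ for some $z\in B(0,1)$ and $s\in(0,1)$, we get (c). Otherwise $Z$ coincides in $B(0,1)$ with a semialgebraic cone. If this cone has dimension greater than $k$, we get (a).

In the remaining case, the trace of $Z$ on the unit sphere has dimension at most $k-1$, and is empty if $k=0$. The $(n-k)$-dimensional subspaces containing a given unit vector have codimension $k$ in the Grassmannian. So some subspace misses the trace, and we get (b). □

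As there are only finitely many values of $k$, we may take $\rho_0$ and $\eta$ independent of $k$. Define $\kappa$ and $\delta_0$ by
$$\kappa:=\min(\rho_0\varepsilon/2,\ \rho_0\eta/4)=6(2\delta_0)^{1/p}.$$
Henceforth "admissible" means $\delta_0$-admissible, and $Z_{x,r}$ is formed with $L=3$ and $\delta=\delta_0$. Thus
$$|d_{S_{x,r}}-d_{Z_{x,r}}|\le\kappa\ \text{ on }B(0,3)\quad\text{if $x\in S$ and $B(x,6r)$ is admissible.}\tag{4.1}$$

The next result says that a dimension which is visible at one scale cannot disappear at all smaller scales.

**Proposition 4.4.** *Let $S$ $\varepsilon$-fill a $j$-disc with center $y$ and radius $r$, and let $B(y,10r)$ be admissible. Then $S$ has a blow-up of dimension at least $j$ at some point of $B(y,3r)$.*

**Proof.** We construct $j$-discs that are $\varepsilon$-filled by $S$, with centers $y_i$ and radii $r_i$, starting from the given one. They will satisfy
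$$r_{i+1}\le r_i/4,\qquad\|y_{i+1}-y_i\|\le\tfrac94r_i,$$
so that all the centers lie in $B(y,3r)$.

Given the $i$-th disc, choose $x_i\in S$ with $\|x_i-y_i\|\le\varepsilon r_i$. The ball $B(x_i,6r_i)$ is admissible. By (4.1), the set $Z_{x_i,r_i}$ $2\varepsilon$-fills the rescaled disc. Lemma 4.2 gives a disc centered in $B(0,2)$, of radius $\rho\in[\rho_0,1/4]$, on which
$$d_{S_{x_i,r_i}}\le\varepsilon\rho/2+\kappa\le\varepsilon\rho.$$
Its image under $z\mapsto x_i+r_iz$ is the next disc.

The points $x_i$ converge to a point of $S\cap B(y,3r)$. Any cluster point of $S_{x_i,r_i}$ is a blow-up that $\varepsilon$-fills a $j$-disc of radius $1$ centered in $B(0,1/4)$. By Lemma 4.2 its dimension is at least $j$. □

We come to the main estimate. Applying (S2) at successive scales would lose a constant factor each time, and hence would spoil the exponent. We avoid this by using the fact that all the sets $Z_{x,r}$ at a given point come from the single polynomial $P_x$. Their shape can therefore change only a bounded number of times.

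**Theorem 4.5.** *Let $B(a,13R)$ be admissible and $0<\sigma\le R$. Any subset of $S\cap B(a,R)$ whose points are at mutual distances at least $\sigma$ has at most $\Gamma(R/\sigma)^k$ points, where $\Gamma$ depends only on $n$, $p$ and $K$.*

**Proof.** Call such a subset $\sigma$-separated. The case $k=n$ is trivial, so let $k<n$. All constants below depend only on $n$, $p$ and $K$. We consider $x\in S\cap B(a,R)$ and $0<r\le2R$, so that (4.1) applies.

*Step 1. Counting changes of shape.* Let $\mathcal Q$ be the finite collection consisting of the unit spheres of the subspaces $V$ and the singletons $\{z\}$ of Lemma 4.3. For $Q\in\mathcal Q$ put
$$u_Q(x,r):=\min_Q d_{S_{x,r}}=r^{-1}\operatorname{dist}(x+rQ,S).$$
This function is continuous in $r$, and
$$|u_Q(x,r)-u_Q(x',r)|\le\|x-x'\|/r.\tag{4.2}$$
Call $[s,t]$ a *jump* at $x$ if $|u_Q(x,s)-u_Q(x,t)|\ge\eta$ for some $Q\in\mathcal Q$. Let $J(x,r)$ be the largest number of jumps at $x$ that lie in $(0,r]$ and have disjoint interiors.

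By (4.1), across each jump one of the functions $r\mapsto\min_Qd_{Z_{x,r}}$ changes by at least $\eta/2$. These functions take values in $[0,1]$ and are semialgebraic jointly in $(P_x,\beta,r)$. By (S3), there is an integer constant $q_0$ such that $J(x,r)<q_0$. Note also that
$$J(x,t)\le J(x,r)-1\quad\text{if $[s,r]$ is a jump at $x$ and }t\le s.\tag{4.3}$$

*Step 2. An alternative.* Apply Lemma 4.3 to $Z_{x,r}$. In case (a), by (4.1), $S$ would $\varepsilon$-fill a $(k+1)$-disc centered in $B(x,r)$ with radius at most $r/4$. Proposition 4.4 would then contradict the definition of $k$.

In case (c) we use the identity $d_{S_{x,sr}}(z)=s^{-1}d_{S_{x,r}}(sz)$ and the inequality $\kappa+\kappa/\rho_0\le\eta$. They show that $[sr,r]$ is a jump. Hence one of the following holds:

- (b′) $u_Q(x,r)\ge3\eta$, where $Q$ is the unit sphere of one of the subspaces $V$;
- (c′) $J(x,\rho_0r)\le J(x,r)-1$.

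*Step 3. The induction.* We prove the following claim by induction on $q\ge0$. There is a constant $A_q\ge1$ such that
$$\#X\le A_q(r/\sigma)^k\tag{4.4}$$
whenever $\sigma\le r\le2R$, the set $X\subset S\cap B(a,R)$ is $\sigma$-separated, $\operatorname{diam}X\le r$, and $J(x,r)<q$ for all $x\in X$. The theorem is the case $q=q_0$, $r=2R$.

For $q=0$ the set $X$ is empty. Let $q\ge1$. Splitting $X$ into a bounded number of parts, we may assume that all its points satisfy (c′), or that all satisfy (b′) with the same $V$.

In the first case, split $X$ into a bounded number of sets of diameter at most $\rho_0r$. If $\rho_0r<\sigma$, each has at most one point. Otherwise the induction hypothesis applies to each at the scale $\rho_0r$. This gives (4.4). It remains to treat (b′).

*Step 4. Stopping radii.* For $x\in X$, let $\rho(x)$ be the least $t\in[\sigma,r]$ such that $u_Q(x,\cdot)\ge2\eta$ on $[t,r]$. If $\rho(x)>\sigma$, then $u_Q(x,\rho(x))=2\eta$, so $[\rho(x),r]$ is a jump. Put
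$$\ell(x):=\min_{y\in X}\big(\rho(y)+\|x-y\|/\eta\big).$$
Then $\sigma\le\ell\le\rho\le r$, and $\ell$ is Lipschitz with constant $1/\eta$. Applying (4.2) with a minimizing $y$, we get $u_Q(x,s)\ge\eta$ for $\ell(x)\le s\le r$.

Let $\pi$ be the orthogonal projection onto the $k$-dimensional space $V^\perp$. Any unit vector $w$ lies within $2\|\pi w\|$ of $Q$. Taking $s=\|x'-x\|$ and $w=(x'-x)/s\in S_{x,s}$, we obtain
$$\|\pi(x'-x)\|\ge\tfrac\eta2\|x'-x\|\quad\text{if }x,x'\in X,\ \|x'-x\|\ge\ell(x).\tag{4.5}$$

Choose a maximal set $Y\subset X$ for which the balls $B(y,\eta\ell(y)/8)$, $y\in Y$, are disjoint. Assign each $x\in X$ to a $y\in Y$ with $\|x-y\|\le\frac\eta8(\ell(x)+\ell(y))$, and let $X_y$ be the set of points assigned to $y$. The Lipschitz property gives $\frac79\ell(y)\le\ell(x)\le\frac97\ell(y)$ on $X_y$. Consequently
$$\operatorname{diam}X_y\le\ell(y)/2,\qquad\rho(x)>\ell(y)/2\quad(x\in X_y).$$

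If $\ell(y)/2<\sigma$, then $X_y$ has at most one point. Otherwise $\rho>\sigma$ on $X_y$, and (4.3) gives $J(x,\ell(y)/2)<q-1$ there. In both cases
$$\#X_y\le A_{q-1}(\ell(y)/\sigma)^k.\tag{4.6}$$

*Step 5. Packing.* For $y\in Y$, let $D_y$ be the ball in $V^\perp$ with center $\pi y$ and radius $\eta^2\ell(y)/8$. Suppose that $D_y$ meets $D_{y'}$ and that $\ell(y')\le\ell(y)$. We claim that $\|y-y'\|<\ell(y')$.

If not, (4.5) gives $\|y-y'\|\le\eta\ell(y)/2$. The Lipschitz property then gives $\ell(y')\ge\ell(y)/2>\|y-y'\|$, a contradiction.

Now consider all $y$ for which $D_y$ contains a given point, and let $y'$ be one with the least value of $\ell$. By the claim, these points lie in $B(y',\ell(y'))$. The balls of radius $\eta\ell(y')/8$ around them are disjoint, so there are at most $(1+8/\eta)^n$ of them.

Thus the balls $D_y$ have bounded overlap. They all lie in a ball of radius $2r$ in $V^\perp$. Comparing $k$-dimensional volumes (counting, if $k=0$), we get
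$$\sum_{y\in Y}\ell(y)^k\le\mathrm{const}\cdot r^k.$$
Together with (4.6), this proves (4.4). □

## 5. Proof of Theorem 2.2

We need three more lemmas. The first is a local form of the decomposition used by Morse [16].

**Lemma 5.1.** *Let $E\subset\mathbb R^n$ be nonempty and let $q\ge0$ be an integer. There are an open set $O$ meeting $E$ and a $C^1$ submanifold $N$, with $E\cap O\subset N\subset O$, having the following property. If $\bar x\in E\cap O$ and $g$ is a $C^q$ function near $\bar x$ that vanishes on $E$, then*
$$g(y)=o(\|y-x\|^q)\quad\text{as $x\in E$ and $y\in N$ tend to }\bar x.$$

**Proof.** For $q=0$ take $O=N=\mathbb R^n$. Let $q\ge1$. Among the $C^q$ submanifolds that contain a nonempty relatively open part of $E$, choose one of least dimension. If this dimension is $0$, take for $N$ an isolated point of $E$.

Otherwise, after localizing, the manifold contains $E$ and is the image of an open ball $W\subset\mathbb R^l$ under a $C^q$ embedding $\Phi$. Put $E':=\Phi^{-1}(E)$. For $g$ as in the statement, $\nabla(g\circ\Phi)$ vanishes on $E'$ wherever it is defined. Indeed, if it did not, the implicit function theorem would give a submanifold of smaller dimension.

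Apply the case $q-1$ to $E'$, obtaining $N'\subset W$. Then
$$\nabla(g\circ\Phi)(w)=o(\|w-u\|^{q-1})$$
as $u\in E'$ and $w\in N'$ tend to $\Phi^{-1}(\bar x)$. Such points are joined in $N'$ by a path of length at most $2\|w-u\|$. Integrating along it gives $g(\Phi(w))=o(\|w-u\|^q)$. Take $N:=\Phi(N')$ and a corresponding open set $O$. □

**Lemma 5.2.** *For every nonempty $E\subset S\cap U$ there are an open set $O\subset U$ meeting $E$ and a $C^1$ submanifold $N\supset E\cap O$ such that $\dim N\le k$ and, for each $\bar x\in E\cap O$,*
$$\operatorname{dist}(y,S)=o(\|y-x\|)\quad\text{as $x\in E$ and $y\in N$ tend to }\bar x.\tag{5.1}$$

**Proof.** Partition $K$ into finitely many smooth submanifolds so that the closure of each is its union with strata of smaller dimension [4, Chapter 9]. Let $M$ be a stratum of largest dimension meeting $F(E)$, say at $F(x_0)$ with $x_0\in E$. The closures of the other strata meeting $F(E)$ are disjoint from $M$. Hence $F$ maps all points of $E$ near $x_0$ into $M$.

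Near $F(x_0)$, the manifold $M$ is the zero set of a smooth map $\chi$ with $\operatorname{dist}(\cdot,M)\le\mathrm{const}\cdot\|\chi\|$. By (EB),
$$\operatorname{dist}(y,S)^p\le\mathrm{const}\cdot\|\chi(F(y))\|$$
near $x_0$. Apply Lemma 5.1, with $q=p$, to the part of $E$ near $x_0$ and to the components of $\chi\circ F$. This gives (5.1). Taking $x=\bar x$ in (5.1), we get $T_N(\bar x)\subset T_S(\bar x)$, so $\dim N\le k$. □

**Lemma 5.3.** *Let $N$ be a $k$-dimensional $C^1$ submanifold, $A\subset S\cap N$ and $\bar x\in A$. Assume that $T_A(\bar x)=T_N(\bar x)$ and that*
$$S_{x,r}\to T_S(\bar x)\quad\text{as }(x,r)\to(\bar x,0),\ x\in A.\tag{5.2}$$
*Then $T_S(\bar x)=T_N(\bar x)$, and $\operatorname{dist}(y,N)=o(\operatorname{dist}(y,A))$ as $y\to\bar x$ in $S$.*

**Proof.** Write $w\in T_N(\bar x)$ as $\lim(x_i-\bar x)/r_i$ with $x_i\in A$ and $r_i\to0$. The sets
$$S_{x_i,r_i}=S_{\bar x,r_i}-(x_i-\bar x)/r_i$$
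converge both to $T_S(\bar x)$ and to $T_S(\bar x)-w$. So the cone $T_S(\bar x)$ is invariant under translations by $T_N(\bar x)$. If it contained a vector outside that subspace, its dimension would exceed $k$. This proves the first assertion.

Now let $y_i\to\bar x$ in $S$, with $\operatorname{dist}(y_i,A)>0$. Choose $x_i\in A$ with $r_i:=\|y_i-x_i\|\le2\operatorname{dist}(y_i,A)$. By (5.2), all cluster points of $(y_i-x_i)/r_i$ lie in $T_N(\bar x)$. Since $N$ is $C^1$, this gives $\operatorname{dist}(y_i,N)=o(r_i)$. □

We can now prove the theorem. Assertion (i) was established in section 4. If $k=0$, all tangent cones are trivial and $S\cap U$ is discrete. Then (ii) and (iv) are immediate, and (iii) follows from Theorem 4.5. So let $k\ge1$.

*Step 1. There is a regular point of dimension $k$.* Let $E_0$ be the set of points of $S\cap U$ that have a $k$-dimensional blow-up, and let $E$ be its closure in $U$. Take $O$ and $N$ from Lemma 5.2, and fix $\bar x\in E_0\cap O$.

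We first show that $\dim N=k$. Some blow-up $Z=\lim S_{x_i,r_i}$ at $\bar x$ contains a $k$-dimensional $C^1$ manifold $M$. Let $z\in M$. For small $\rho$, the set $Z$ $\varepsilon/2$-fills the tangent disc at $z$ of radius $\rho$, so $S_{x_i,r_i}$ $\varepsilon$-fills it for large $i$. Proposition 4.4 then gives
$$\operatorname{dist}(x_i+r_iz,E)\le3\rho r_i.$$
As $\rho$ is arbitrary, this distance is $o(r_i)$. Since $E\cap O\subset N$, it follows that $z-z'\in T_N(\bar x)$ for all $z,z'\in M$. Hence $\dim N=k$.

Next we show that $N\subset E$ near $\bar x$. Otherwise there are $y_i\in N$ tending to $\bar x$ with $t_i:=\operatorname{dist}(y_i,E)>0$. Let $x_i\in E$ be nearest to $y_i$. The $k$-disc parallel to $T_N(\bar x)$, with center $y_i$ and radius $t_i/4$, lies within $o(t_i)$ of $N\cap B(x_i,2t_i)$. By (5.1) it lies within $o(t_i)$ of $S$. For large $i$, Proposition 4.4 gives a point of $E$ in $B(y_i,3t_i/4)$, which is impossible. After shrinking $N$, we thus have $N\subset S$.

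The maps $x\mapsto S_{x,r}$ from $N$ to $\mathcal K$ are continuous and converge pointwise as $r\downarrow0$. Fix a metric $\mathsf d$ on $\mathcal K$. For each $i$, the closed sets
$$\{x\in N:\mathsf d(S_{x,r},S_{x,s})\le1/i\ \text{ for all }r,s\le1/j\},\qquad j=1,2,\dots,$$
cover $N$. By Baire's theorem, some point of $N$ lies, for every $i$, in the interior of one of them. At this point (5.2) holds with $A=N$. Lemma 5.3 gives $\operatorname{dist}(y,N)=o(\operatorname{dist}(y,N))$ for $y\in S$ tending to this point. Hence $S=N$ near it.

All tangent cones are blow-ups, so it follows that $k=\max\dim T_S(x)$.

*Step 2. Assertions* (ii) *and* (iii). The hypotheses are preserved when $U$ is replaced by a smaller open neighborhood of a given $x\in S\cap U$. Step 1 therefore yields the first statement of (ii).

Let $U'$ be the union of all open subsets of $U$ in which $S$ is covered by countably many $C^1$ submanifolds of dimension at most $k$. By Lindelöf's theorem, $U'$ itself has this property. If $E:=(S\cap U)\setminus U'$ were nonempty, the set $O$ of Lemma 5.2 would have the property too, although it meets $E$. This proves (ii).

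Assertion (iii) follows from Theorem 4.5, applied to a maximal $\sigma$-separated set. By (iii) and Step 1, the measure $\mathcal H^k|_S$ is locally finite and nonzero in $U$.

*Step 3. Tangent planes.* By (ii) and Egorov's theorem, $\mathcal H^k$-almost all of $S\cap U$ is covered by countably many compact sets $A\subset S\cap U$ with two properties. Each lies in a $k$-dimensional $C^1$ submanifold $N$, and $S_{x,r}\to T_S(x)$ uniformly for $x\in A$.

Uniform convergence gives (5.2) at every point of $A$. Almost every $\bar x\in A$ is a density point of $A$ in $N$, and at such a point $T_A(\bar x)=T_N(\bar x)$. So Lemma 5.3 applies at almost every point, and $T_S(\bar x)$ is a $k$-dimensional subspace there.

*Step 4. The volume of neighborhoods.* Let $\mu_\sigma$ be Lebesgue measure on $S^\sigma\cap U$, divided by $\omega_{n-k}\sigma^{n-k}$. By (iii), $\mu_\sigma(B(x,r))\le\mathrm{const}\cdot r^k$ for small $r$ and $\sigma\le r$, locally uniformly in $x$. So the family is weakly relatively compact as $\sigma\downarrow0$. Any limit $\mu$ is supported on $S$ and satisfies a bound of the same form. Hence $\mu$ is absolutely continuous with respect to $\mathcal H^k|_S$.

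A rectifiable set of locally finite measure has density one almost everywhere [15, Theorem 16.2]. By differentiation of measures, it suffices to prove that
$$\mu(B(\bar x,r))\sim\omega_kr^k\qquad(r\downarrow0)\tag{5.3}$$
at each density point $\bar x\in A$ from Step 3. Put $T:=T_N(\bar x)$. Near $\bar x$, the manifold $N$ is a graph over $T$.

The set $S^\sigma$ contains the sets $x+(T^\perp\cap B(0,\sigma))$ for $x\in A\cap B(\bar x,r)$. By Fubini's theorem, $\mu(B(\bar x,r))$ is at least the measure of the projection of $A\cap B(\bar x,r)$ onto $T$. This measure is $(1-o(1))\omega_kr^k$.

For the opposite bound, fix $0<\tau\le1/100$. For small $r$, the set $N\cap B(\bar x,10r)$ is part of a $\tau$-Lipschitz graph over $T$, and Lemma 5.3 gives
$$\operatorname{dist}(y,N)\le\tau\operatorname{dist}(y,A)\qquad\forall y\in S\cap B(\bar x,2r).$$
Let $\sigma\le r$ and put $\rho_y:=\operatorname{dist}(y,A)/10$. We divide the points of $S\cap B(\bar x,2r)$ into two classes.

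The points with $\rho_y\le\sigma$ lie within $10\tau\sigma$ of $N$. Their $\sigma$-neighborhood therefore contributes at most
$$\big((1+\tau)(1+10\tau)\big)^{n-k}\omega_kr^k$$
to $\mu_\sigma(B(\bar x,r))$.

By Vitali's covering lemma, the points with $\rho_y>\sigma$ are covered by balls $B(y_j,\rho_{y_j})$, centered at such points, for which the balls $B(y_j,\rho_{y_j}/5)$ are disjoint. Each smaller ball misses $A$ and contains a ball of radius $\rho_{y_j}/10$ centered on $N$. Hence, uniformly in $\sigma$,
$$\sum_j\rho_{y_j}^k\le\mathrm{const}\cdot\mathcal H^k\big((N\setminus A)\cap B(\bar x,3r)\big)=o(r^k).$$
By (iii), the $\sigma$-neighborhood of this second class has $\mu_\sigma$ measure at most $\mathrm{const}\cdot\sum_j\rho_{y_j}^k$.

Letting $\sigma$, then $r$, then $\tau$ tend to $0$, we obtain (5.3). Thus every limit $\mu$ equals $\mathcal H^k|_S$, and the proof of Theorem 2.2 is complete. □

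## 6. Constrained optimization

Finally, consider the problem
$$\min f_0(x);\qquad G(x)\in K_0,\tag{P}$$
where $f_0$ and $G$ are $C^p$ and $K_0$ is closed and semialgebraic. This format includes nonlinear programs, nonlinear second order cone and semidefinite programs, and programs with complementarity constraints.

Let $\Omega$ be the feasible set, and let $S\subset\Omega$ be a nonempty compact set on which $f_0=c$. As in [5, section 6], we distinguish growth on the feasible set,
$$\exists\beta>0:\quad f_0(x)\ge c+\beta\operatorname{dist}(x,S)^p\quad\text{for all $x\in\Omega$ near }S,\tag{GC}$$
from generalized growth,
$$\exists\beta>0:\quad\max\{f_0(x)-c,\ \operatorname{dist}(G(x),K_0)\}\ge\beta\operatorname{dist}(x,S)^p\quad\text{for all $x$ near }S.\tag{GGC}$$

Condition (GC) alone says nothing about $S$, because every compact set is the feasible set of a smooth inequality, and $f_0$ may be constant. We supplement it by the qualification
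$$\exists\gamma>0:\quad\operatorname{dist}(x,\Omega)\le\gamma\operatorname{dist}(G(x),K_0)\quad\text{for all $x$ near }S.\tag{6.1}$$
For convex $K_0$, this follows from Robinson's constraint qualification at the points of $S$. For nonlinear programs, it thus follows from the Mangasarian–Fromovitz condition [7, section 2.3].

**Theorem 6.1.** *Let $f_0$ and $G$ be $C^p$, $K_0$ be closed and semialgebraic, and $S$ be as above. Assume either* (GGC), *or* (GC) *together with* (6.1). *Then the tangent cones of $S$ are semialgebraic, and with $k:=\max_{x\in S}\dim T_S(x)$:*

(i) *the regular points form a dense open subset of $S$, and their largest dimension is $k$;*

(ii) *$S$ is countably $k$-rectifiable, $0<\mathcal H^k(S)<\infty$, and $\operatorname{vol}(S^\sigma)\sim\omega_{n-k}\mathcal H^k(S)\sigma^{n-k}$;*

(iii) *$T_S(x)$ is a $k$-dimensional subspace for $\mathcal H^k$-almost every $x\in S$.*

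**Proof.** Condition (GGC) implies (EB) for $F=(f_0-c,G)$ and $K=\mathbb R_-\times K_0$, so Theorem 2.2 applies. It remains to derive (GGC) from (GC) and (6.1).

For $x$ near $S$, let $y$ be a nearest feasible point. Then $y$ is also near $S$, and we may assume that $\|x-y\|\le1$. If $L$ is a Lipschitz constant of $f_0$ on a ball containing a neighborhood of $S$, then
$$2^{1-p}\operatorname{dist}(x,S)^p\le\operatorname{dist}(y,S)^p+\|x-y\|^p\le\frac{f_0(x)-c}{\beta}+\Big(\frac L\beta+1\Big)\|x-y\|.$$
Combining this with (6.1) gives (GGC). □
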